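# Semialgebraic frontiers of symmetric dual multiobjective fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the surfaces along which a pair of higher-order symmetric dual multiobjective fractional programs can have zero duality gap. The data are semialgebraic, the weights are fixed, and the usual weak duality inequality is assumed. The surface is a graph over a box, attained on compact sets of feasible points. For every number $k\ge2$ of objectives, these surfaces are exactly the semialgebraic graphs with bounded trade-offs. Each is already attained by a first-order pair with bilinear kernels and support functions of second-order cone representable sets. Polytopes do not suffice. The proof rests on a decomposition theorem: on a box, every Lipschitz semialgebraic function is a difference of two convex functions with second-order cone representable epigraphs.

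**Mathematics Subject Classification (2020)** 90C29; 90C32; 90C46; 14P10; 26B25.

**Keywords:** Symmetric duality, multiobjective fractional programming, efficient frontier, difference of convex functions, second-order cone.

## Introduction

Symmetric duality goes back to Dorn [1] and to Dantzig et al. [2]. Mond and Weir [3] weakened the convexity requirements, Chandra et al. [4] admitted a fractional objective, and Mond and Schechter [5] added support functions. Yang et al. [6] treated several nondifferentiable ratios, and Chen [7] studied higher-order multiobjective pairs. Ying [8] combined these features under higher-order $(F,\alpha,\rho,d)$-convexity, and Kaur and Sharma [9] gave a version over cones. These works provide sufficient conditions for duality in increasingly large classes. They do not say which efficient frontiers the theory can certify, or whether the larger classes certify more.

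The closest result of this kind that we know is due to Ashkenazi-Golan et al. [10]: the values of matrix games depending polynomially on one parameter are the continuous piecewise rational functions. With several parameters, two natural ways to build a representation fail. Convex semialgebraic sets need not have semidefinite representations (Scheiderer [11]). Continuous piecewise polynomial functions need not be max-min combinations of polynomials (Lai et al. [12]). On the positive side, Hartman [13] proved that differences of convex functions are stable under composition, and Ahmadi and Hall [14] obtained such decompositions of polynomials by conic programming. Scheiderer [15,16] found second-order cone representations for closed convex semialgebraic sets in the plane, and for compact ones with Nash-smooth, positively curved boundary.

Here we characterize the frontiers for semialgebraic data, fixed weights and compact attainment (Theorem 4.2). They are the semialgebraic graphs with bounded trade-offs, and bilinear first-order pairs produce all of them. In this setting, therefore, higher-order terms and generalized convexity add no frontier. It follows that every semialgebraic multiobjective program with bounded values has a bilinear fractional dual that is exact at all properly efficient points with a prescribed Geoffrion constant (Theorem 4.3).

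The main work is Theorem 3.2, which writes a Lipschitz semialgebraic function on a box as a difference of second-order cone representable convex functions. We know of no earlier proof, even without the representability requirement. The idea of preparing a function in a well-chosen last variable comes from Parusiński [17] and Lion and Rolin [18]. We also use Kurdyka's cells with bounded slopes [19].

## Preliminaries

The norm $|\cdot|$ is Euclidean, and $x\leqq y$ is the componentwise order. We say that $x$ is *below* $y$ if $x\leqq y$ and $x\ne y$. A *box* is a product of nondegenerate compact intervals. For a nonempty compact convex set $C$, put $s(x|C)=\max\{x^Tw:w\in C\}$. A *Nash* function is analytic and semialgebraic. Standard facts of semialgebraic geometry are taken from [20].

**Definition 2.1** [21]. A feasible point of a vector minimization problem, with value $S$, is *efficient* if no feasible value is below $S$. It is *properly efficient with constant* $M>0$ if, in addition, for each feasible value $S'$ and each $i$ with $S'_i<S_i$, there is $j$ with $S_i-S'_i\le M(S'_j-S_j)$. For maximization the signs are reversed.

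**Definition 2.2.** A function $\varphi$ on a box $Q$ has *bounded trade-offs* if there are $0<c_1\le c_2$ such that
$$c_1h\le\varphi(t)-\varphi(t+he_j)\le c_2h$$
whenever $h>0$, $e_j$ is a coordinate vector, and $t,t+he_j\in Q$.

**Definition 2.3.** A set is *conic* if it is second-order cone representable, that is, an affine image of an affine slice of a finite product of Lorentz cones. A function is conic if its epigraph is. Let $\mathcal C_n$ be the class of Lipschitz conic convex functions $\mathbb R^n\to\mathbb R$, and let $\mathcal D_n=\mathcal C_n-\mathcal C_n$. A function is *$\varepsilon$-small* if it is the difference of two $\varepsilon$-Lipschitz members of $\mathcal C_n$.

We use the following calculus [22, Lecture 3].

- Conic sets are stable under finite intersections, products, affine images and preimages, and passage to the cone over a compact set.
- Conic functions are stable under sums, maxima, composition with a nondecreasing conic outer function, and attained partial minimization.
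- For rational $p$, whichever of $\pm z^p$ is convex on the positive half-line is conic.
- The polar of a closed conic cone is conic, and hence so is the conjugate of a member of $\mathcal C_n$.

The last rule needs a strictly feasible representation. One obtains it by passing to the smallest face containing the slice, which is again a product of Lorentz cones.

**Lemma 2.1.**

(a) The classes $\mathcal D_n$ are vector spaces, closed under composition, maximum and minimum.

(b) If $\Theta\in\mathcal D_n$ and $R>0$, some member of $\mathcal D_{n+1}$ equals $x\Theta(z/x)$ for $x>0$, $|z|\le Rx$.

(c) The following are restrictions of members of these classes: polynomials on compact sets; $z^p$ on $[0,R]$, for rational $p\ge1$; all rational powers on compact subintervals of $(0,\infty)$; and, for rational $0<\nu<1$,
$$\min\Big\{Rw,\ \frac{z^2w^\nu}{1+w^\nu}\Big\},\qquad (w,z)\in[0,1]\times[0,R].\tag{1}$$

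(d) Every Nash germ agrees near its base point with a member of $\mathcal D_n$.

**Proof.** (a) Let $\Theta\in\mathcal C_n$ be $L$-Lipschitz. The function $\Theta(x-y)+L\sum(x_j+y_j)$ is conic and nondecreasing in every variable. Substituting Lipschitz conic convex functions for the $x_j,y_j$ proves closure under composition. The maximum is itself a member of $\mathcal C_n$.

(b) An $L$-Lipschitz conic convex function on a closed convex set extends to a member of $\mathcal C_n$ by infimal convolution with $(L+1)|\cdot|$. Apply this to the perspectives of the two convex parts of $\Theta$, which are Lipschitz on the cone $|z|\le Rx$.

(c) The same extension handles powers. Polynomials follow from squares and (a). Function (1) equals
$$z^2-\max\{z^2-Rw,\ z^2/(1+w^\nu)\},$$
and this maximum is convex and conic. It is Lipschitz, because where the second term of (1) is the smaller one, its $w$-derivative is at most $\nu R$.

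(d) A Nash germ is a regular rational function of the variables and of a simple root of a monic polynomial with regular rational coefficients [20, Chapter 8]. By (a) and (c), it suffices to treat a simple real root $z$, near $z_0$, as a function of the coefficients of a monic polynomial of degree $N$.

For small $\varepsilon>0$, the substitution
$$\zeta=-1+\frac{\varepsilon(N+2)}{z-z_0+\varepsilon}$$
sends $z_0$ to $N+1$ and all other roots close to $-1$. The transformed monic polynomial is close to $(\zeta-N-1)(\zeta+1)^{N-1}$. It therefore has the form $\zeta^N-\sum_{j=1}^Nc_j\zeta^{N-j}$ with all $c_j>0$. The $c_j$ are regular rational functions of the original coefficients.

The unique positive root is the gauge of the compact conic set $\{\tau:\sum|\tau_j|^j\le1\}$, evaluated at $\tau_j=c_j^{1/j}$. This gauge belongs to $\mathcal C_N$, so (a) and (c) finish the proof. □

Call an ultrafilter $\alpha$ of semialgebraic subsets of $\mathbb R^d$ *generic* if it contains a bounded set and no nowhere dense set. A statement holds *along* $\alpha$ if it holds on a member of $\alpha$.

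Semialgebraic functions modulo equality along $\alpha$ form a real closed field $\mathbb K$, algebraic over $\mathbb R(t_1,\dots,t_d)$. Each member of $\alpha$ contains an open cell, also in $\alpha$, on which finitely many given functions are Nash and have constant signs. In particular, gradients are defined in $\mathbb K$.

Write $f\lesssim g$ if $|f|\le C|g|$ along $\alpha$ for some real $C$, and $f\asymp g$ if also $g\lesssim f$. The bounded germs form a valuation ring $\mathcal O$ with residue field $\mathbb R$. The residue map is the limit along $\alpha$, and the value group consists of the $\asymp$-classes. Write $f\ll g$ if $\lim f/g=0$.

We need three standard facts.

**(F1)** Let $U$ be bounded and semialgebraic. Choose $P_\alpha\in\alpha$ for every generic $\alpha$ containing $U$. Then finitely many $P_\alpha$ cover $U$ up to a nowhere dense set. Otherwise $U$, the complements of the $P_\alpha$, and the complements of nowhere dense sets would extend to a generic ultrafilter omitting its own chosen member.

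**(F2)** Suppose $\mathbb R(t)\subset\mathbb K_0\subset\mathbb K$ and the value group of the field $\mathbb K_0$ is divisible. Then every element of $\mathcal O$ is $U(z_1,\dots,z_l)$, where $z_i\in\mathcal O\cap\mathbb K_0$ and $U$ is Nash near $(\lim z_i)_i$. Indeed, the henselization of $\mathbb K_0$ is real closed [23, Section 4.3], so it equals $\mathbb K$. Its valuation ring is obtained by adjoining roots that are simple in the residue field and localizing [24].

**(F3)** [19] Up to a nowhere dense set, a bounded open semialgebraic subset of $\mathbb R^d$ is a finite union of cells
$$\{(t',t_d):t'\in U',\ \xi_1(t')<t_d<\xi_2(t')\},$$
each in suitable orthonormal coordinates. The $\xi_i$ are semialgebraic and $C^1$, and $|\nabla\xi_i|$ is bounded by a constant depending only on $d$.

Exceptional sets $X$ below are always semialgebraic. Put $\rho_X(t)=\min\{1,\operatorname{dist}(t,X)\}$.

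**Lemma 2.2.** For every $g\in\mathbb K$ there is a nowhere dense $X$ with $\rho_X|\nabla g|\lesssim g$.

**Proof.** Assume $g\ne0$. Since $g$ is algebraic over $\mathbb R(t)$, some positive power of $g$ equals $bp/q$, with polynomials $p,q$ and $b\asymp1$. By logarithmic differentiation, it suffices to treat these factors.

Choose an open $U\in\alpha$ on which $b$ is Nash and bounded, and on which $p,q,\partial_jp,\partial_jq,\partial_j^2b$ have constant signs. Let $X=\partial U$. Consider the coordinate segment of half-length $\rho_X(t)$ centered at $t\in U$. On it, $b$ is bounded and convex or concave, so $\rho_X\partial_jb\lesssim1$. On one half of it, $|p|\le|p(t)|$. Markov's inequality gives $\rho_X\partial_jp\lesssim p$, and the same applies to $q$. □

## Decomposition of Lipschitz semialgebraic functions

Let $\mathcal D_\alpha\subset\mathbb K$ be the set of germs of members of $\mathcal D_d$. These germs are bounded and have bounded gradients. We first prove the converse.

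**Theorem 3.1** (*Local decomposition*). Let $\alpha$ be generic. If $r\in\mathbb K$ and $\nabla r$ are bounded, then $r\in\mathcal D_\alpha$.

**Proof.** We use induction on $d$, the case $d=0$ being trivial.

*Step 1: choice of the last variable.* We claim that, for $1\le n\le d$, every bounded nowhere dense $X\subset\mathbb R^n$ lies in finitely many graphs of members of $\mathcal D_{n-1}$ over coordinate hyperplanes.

For $n=1$, the set $X$ is finite. For $n>1$, divide its $(n-1)$-dimensional strata according to the largest component of the normal. Apart from a set of dimension at most $n-2$, this gives finitely many bounded graphs over open sets, with partial derivatives bounded by $1$. The theorem in dimension $n-1$ and (F1) cover these as required, again up to dimension $n-2$. The remainder projects to a nowhere dense subset of $\mathbb R^{n-1}$. Cover that projection by induction on $n$ and take cylinders.

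After permuting the variables and writing $t=(t',t_d)$, we may now assume:
$$\text{for every nowhere dense }X\text{ there is }\theta\in\mathcal D_{d-1}\text{ with }t_d-\theta(t')\lesssim\rho_X(t).\tag{2}$$
Indeed, suppose each coordinate $j$ had a counterexample $X_j$. Cover the part of $\bigcup X_j$ in a large ball by a nonempty finite family of graphs as above. One graph is nearest to $t$ along $\alpha$. It is Lipschitz, so the vertical distance to it is $\lesssim\rho_{X_j}$ for every $j$. This is a contradiction.

Let $\mathbb F\subset\mathbb K$ be the real closed field of germs depending only on $t'$. By induction, an element of $\mathbb F$ that is bounded and has bounded gradient belongs to $\mathcal D_\alpha$. Hence it suffices to prove
$$r\in\mathbb F+\mathcal D_\alpha.\tag{3}$$

*Step 2: monomials.* For positive $x\in\mathcal D_\alpha$, put
$$R_x=\{z\in\mathcal O:xz\in\mathcal D_\alpha\}.$$
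By Lemma 2.1, $R_x$ is closed under substitution into members of $\mathcal D_n$. In particular, it is an $\mathbb R$-algebra closed under Nash germs, and under rational powers $p\ge1$ of nonnegative elements.

Let $y\in\mathcal D_\alpha$ and $\delta\in\mathbb F$ be positive. Assume that $\delta$ and $\nabla\delta$ are bounded and that $y\lesssim\delta$. We claim:
$$f\in\mathbb F,\quad \delta|\nabla f|\lesssim f,\quad q\in\mathbb Q,\quad m=fy^q\in\mathcal O\quad\Longrightarrow\quad m\in R_y.\tag{4}$$

We may assume $f>0$ and $y\le\delta$. Any product of rational powers of $\delta$ and $f$ that is $\lesssim\delta$ has bounded gradient, and so belongs to $\mathcal D_\alpha$.

Put $w=y/\delta$ and $b=f\delta^q$, so that $m=bw^q$. Since $w\in R_\delta$, we have $w^{1+p}\in R_\delta$, and thus $w^p\in R_y$, for rational $p\ge0$. If $b$ is bounded, which is automatic for $q\le0$, then $b,\sqrt b\in R_\delta$. There are four cases.

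- If $q\ge0$ and $b$ is bounded, then $bw^{1+q}\in R_\delta$. This gives $m\in R_y$.
- If $q>0$ and $b$ is unbounded, put $g=f^{-1/q}$. Then $y\lesssim g\lesssim\delta$, so $g\in\mathcal D_\alpha$ and $y/g\in R_g$. Hence $ym=g(y/g)^{1+q}\in\mathcal D_\alpha$.
- If $q\le-1$, the same $g$ satisfies $g\lesssim y\le\delta$. Thus $g/y\in R_y$ and $m=(g/y)^{-q}\in R_y$.
- If $-1<q<0$, put $\nu=1+q$. For large $R$, function (1) at $(w,\sqrt b)$ equals $mw/(1+w^\nu)$. This lies in $R_\delta$, so $m/(1+w^\nu)\in R_y$. Multiply by $1+w^\nu\in R_y$.

This proves (4).

*Step 3: the last variable has a new order of magnitude.* Suppose there is $\theta^*\in\mathbb F$ such that $t_d-\theta^*$ is not $\asymp$ any element of $\mathbb F$. No cancellation of leading terms is possible, so $t_d-\theta^*\lesssim t_d-\theta$ for every $\theta\in\mathbb F$.

Applying (2) to the graph of $\theta^*$ gives $\theta\in\mathcal D_{d-1}$ with
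$$y:=|t_d-\theta|\asymp t_d-\theta^*.$$
Thus $y\in\mathcal D_\alpha$, and (2) shows that $y\lesssim\rho_X$ for every nowhere dense $X$.

Take a bounded open cell in $\alpha$ on which $r$ is Nash, $\partial_dr$ is bounded, and $t_d-\theta$ has constant sign. Let $r_0(t')$ be the limit of $r$ at the end of the vertical fiber nearer to $\theta$. Then $r_0\in\mathbb F$ and $z=(r-r_0)/y\in\mathcal O$.

Monomials $fy^q$, with $0\ne f\in\mathbb F$ and distinct rational $q$, have distinct orders of magnitude. Therefore $\mathbb K_0=\mathbb F(y^q:q\in\mathbb Q)$ has divisible value group. Each bounded element of $\mathbb K_0$ is a sum of bounded monomials divided by $1$ plus a sum of monomials with limit $0$. By (F2), $z$ is a Nash function of finitely many bounded monomials $f_iy^{q_i}$.

Choose $X'\subset\mathbb R^{d-1}$ satisfying Lemma 2.2 for all $f_i$, and put $\delta=\rho_{X'}(t')$. Then $y\lesssim\delta$. By (4), $z\in R_y$, which proves (3).

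*Step 4: the remaining case.* Now every $t_d-\theta$, with $\theta\in\mathbb F$, is $\asymp$ some $g\in\mathbb F$. Subtracting a real multiple of $g$ gives a new approximation with error $\ll t_d-\theta$.

Every polynomial in $t_d$ over $\mathbb F$ is a constant times factors $t_d-\xi$ and $(t_d-\xi)^2+\eta^2$. So $\mathbb F(t_d)$ has the same divisible value group as $\mathbb F$. By (F2), $r$ is a Nash function of finitely many bounded elements of $\mathbb F(t_d)$.

Let $\Xi\subset\mathbb F$ consist of the $\xi$ in the factors of these elements, together with the two ends of a bounded open cell in $\alpha$ on which $r$ is Nash and $|\partial_dr|\le C$. Choose $g\in\mathbb F$ with
$$0<2g\le\min_{\xi\in\Xi}|t_d-\xi|\lesssim g.$$
Improving the best approximation in $\Xi$ and applying (2), we find $\theta_0\in\mathcal D_{d-1}$ with $u_0=(t_d-\theta_0)/g\ll1$.

Each factor above is an element of $\mathbb F$ times a polynomial in $u_0$ with bounded coefficients and constant term $1$. Consequently
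$$r=U(f,u_0),$$
where $f$ is a tuple in $\mathbb F$ with limit $0$ and $U$ is Nash near $0$.

For a small fixed $\varepsilon>0$, and $t'$ in a member of the projected ultrafilter, both $r(t',\theta_0+gu)$ and $U(f(t'),u)$ are analytic for $|u|<\varepsilon$. They agree on a subinterval, hence throughout. Therefore
$$|U(f,u)-U(f,0)|\le Cg|u|\qquad(|u|<\varepsilon).\tag{5}$$

Expand $U=\sum_{n\ge0}c_nu^n$, where the $c_n$ are Nash germs in the other variables. The local ring of Nash germs is Noetherian, so $(c_n:n\ge1)=(c_1,\dots,c_N)$ for some $N$. Krull's intersection theorem gives Nash germs $V_n$ with
$$U=c_0+u\sum_{n=1}^Nc_nV_n.$$
Put $c=\max_{1\le n\le N}|c_n(f)|$. If $c\ne0$, this formula shows that $(U(f,u)-U(f,0))/c$ converges along $\alpha$, with all its $u$-derivatives, to an analytic function near $u=0$. One Taylor coefficient of the limit is $\pm1$, so the limit is not identically zero. By (5), $c\lesssim g$. Adjoining the bounded elements $c_n(f)/g$ to $f$, we obtain
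$$r=c_0(f)+gV(\tilde f,u_0),$$
where $\tilde f$ is a bounded tuple in $\mathbb F$ and $V$ is a Nash germ.

Choose $X'$ satisfying Lemma 2.2 for $g$ and the entries of $\tilde f$. Then $\delta=\min\{\rho_{X'},g\}$ is bounded and has bounded gradient. Apply (2) to the union of $X'\times\mathbb R$ and the graph of $\theta_0$. This gives $\theta\in\mathcal D_{d-1}$ such that $y=|t_d-\theta|$ satisfies $y\lesssim t_d-\theta_0$ and $y\lesssim\delta$.

Put $b=(\theta-\theta_0)/g$ and $u=(t_d-\theta)/g$. Both have limit $0$, and $\delta|\nabla b|\lesssim1$. By (4), the entries of $\tilde f$, the element $1+b$, and $u=\pm y/g$ belong to $R_y$. Finally, write
$$V(\tilde f,b+u)=V(\tilde f,b)+u\widetilde V(\tilde f,b,u)$$
with $\widetilde V$ Nash. Since $u_0=b+u$ and $gu=\pm y$, we get $r\in\mathbb F+yR_y$. This proves (3). □

Positive denominators will require control of slopes when the local decompositions are joined. The next lemma provides it.

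**Lemma 3.1.** Let $\alpha$ be generic and $\varepsilon>0$.

(a) If $r\in\mathcal D_\alpha$ and $n=\lim\nabla r$, then $r-n^Tt$ agrees along $\alpha$ with an $\varepsilon$-small function.

(b) Let $U\in\alpha$. After a linear change of coordinates, there are $\varepsilon$-small functions $\ell_j\le u_j$ of $t_1,\dots,t_{j-1}$ such that
$$P=\{t:\ell_j(t)\le t_j\le u_j(t),\ j=1,\dots,d\}$$
belongs to $\alpha$ and lies in $\overline U$. The norms of the coordinate change and its inverse are bounded in terms of $d$ alone.

**Proof.** (a) Write $r=\sigma_1-\sigma_2$ with $\sigma_i\in\mathcal C_d$, and let $n_i=\lim\nabla\sigma_i$. The function
$$t\mapsto\min_p\{\sigma_i(p)-n_i^Tp+\varepsilon|t-p|\}$$
equals $\sigma_i(t)-n_i^Tt$ wherever $|\nabla\sigma_i(t)-n_i|<\varepsilon$. Such points exist, so the expression in braces is coercive in $p$. The function is thus an $\varepsilon$-Lipschitz member of $\mathcal C_d$.

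(b) Use induction on $d$. By (F3), $U$ contains a cell in $\alpha$ whose bounding functions have gradients at most $C_d$. Cut each vertical fiber into $N$ equal parts. One resulting slab belongs to $\alpha$, and the gradients of its bounding functions differ by at most $2C_d/N$.

Shear the last coordinate by the limiting gradient of the lower function. Both limiting gradients now have norm at most $2C_d/N$. By Theorem 3.1 and (a), for large $N$ the bounding functions agree, on a member $U'$ of the projected ultrafilter, with functions $\ell_d,u_d$ that are as small as we wish. Replace $u_d$ by $\max\{\ell_d,u_d\}$, which at most doubles the smallness constant.

Now apply the induction hypothesis to $U'$. The further coordinate change multiplies that constant by a factor depending only on $d$. Continuity gives $P\subset\overline U$. □

**Theorem 3.2** (*Global decomposition*). Every Lipschitz semialgebraic function $\varphi$ on a box $Q\subset\mathbb R^d$ is the restriction of a member of $\mathcal D_d$. More precisely, suppose $K$ is compact and convex and
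$$\varphi(t)-\varphi(p)\le s(t-p|K)\qquad(t,p\in Q).$$
For every $\eta>0$ there is a finite representation
$$\varphi(t)=\min_a\max_b\{n_{ab}^Tt+h_{ab}(t)\}\qquad(t\in Q),\tag{6}$$
in which $\operatorname{dist}(n_{ab},K)\le\eta$ and each $h_{ab}$ is $\eta$-small.

**Proof.** Choose a polytope $K'$ within distance $\eta$ of $K$ that contains $K$ in its interior. Below, $C$ denotes constants depending only on $d,K,K'$, and $\varepsilon>0$ is sufficiently small.

Let $\alpha$ be generic and contain $Q$. Put $n=\lim\nabla\varphi\in K$. Theorem 3.1 and Lemma 3.1 give a cell $P\subset Q$, belonging to $\alpha$, on which $\varphi=n^Tt+h$ with $h$ being $C\varepsilon$-small. We work in the coordinates of $P$, transforming slopes accordingly. Define
$$w_\alpha(t)=n^Tt+h(t)+\min\{s(t-x|K'-n):\ell_j(t)\le x_j\le u_j(t)\text{ for all }j\}.$$
On $P$ the minimum is zero, so $w_\alpha=\varphi$ there.

We show that $w_\alpha\ge\varphi$ on $Q$. Given $t\in Q$ and an admissible $x$, define $p\in P$ successively, taking for $p_j$ the point of $[\ell_j(p),u_j(p)]$ nearest to $x_j$. Then $|p_j-x_j|\le2\varepsilon|p-t|$, whence $|p-x|\le C\varepsilon|t-x|$. It follows that
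$$\begin{aligned}
\varphi(t)&\le n^Tt+h(p)+s(t-p|K-n)\\
&\le n^Tt+h(t)+s(t-x|K-n)+C\varepsilon|t-x|\\
&\le n^Tt+h(t)+s(t-x|K'-n).
\end{aligned}$$

By the minimax theorem, the minimum in the definition of $w_\alpha$ equals
$$\max_{m\in K'-n}\Big\{m^Tt-\sum_j\big(m_j^+u_j(t)-m_j^-\ell_j(t)\big)\Big\},$$
where $m_j^\pm=\max\{\pm m_j,0\}$. The expression is linear in $m$ on each orthant, so finitely many $m$, independent of $t$, suffice. Thus $w_\alpha$ is a finite maximum of functions of the type in (6).

By (F1) and continuity, $\varphi$ is the minimum of finitely many $w_\alpha$. The first assertion follows from Lemma 2.1(a), with $K$ a ball. □

Although compact convex semialgebraic sets need not be conic [11], they become so after adding a conic set.

**Corollary 3.1.** For every nonempty compact convex semialgebraic set $C$, there are nonempty compact conic sets $C',C''$ with $C+C'=C''$.

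**Proof.** Near $0$, write $s(\cdot|C)=\sigma_1-\sigma_2$ with $\sigma_i\in\mathcal C_n$. Taking directional derivatives at $0$ gives $C+\partial\sigma_2(0)=\partial\sigma_1(0)$. These subdifferentials are sublevel sets of the conjugates, so they are conic. □

## Frontiers of symmetric dual programs

Fix $k\ge2$ and positive weights $\lambda_i$ with sum $1$. We consider the parametric form of the pair in [8], with the customary sign constraints on $x\in\mathbb R^n$ and $v\in\mathbb R^m$ added.

**(MFP)** Minimize $S$ subject to
$$f_i+s(x|C_i)-y^Tz_i+H_i-p_i^T\nabla_{p_i}H_i=S_i\big[g_i-s(x|E_i)+y^Tr_i+G_i-p_i^T\nabla_{p_i}G_i\big],$$
$$a:=\sum_i\lambda_i\big(\nabla_yf_i-z_i+\nabla_{p_i}H_i-S_i(\nabla_yg_i+r_i+\nabla_{p_i}G_i)\big)\leqq0,$$
$$y^Ta\ge0,\quad x\geqq0,\quad z_i\in D_i,\quad r_i\in F_i,\quad i=1,\dots,k.$$

**(MFD)** Maximize $W$ subject to
$$f_i-s(v|D_i)+u^Tw_i+\Phi_i-q_i^T\nabla_{q_i}\Phi_i=W_i\big[g_i+s(v|F_i)-u^T\tau_i+\Psi_i-q_i^T\nabla_{q_i}\Psi_i\big],$$
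$$b:=\sum_i\lambda_i\big(\nabla_xf_i+w_i+\nabla_{q_i}\Phi_i-W_i(\nabla_xg_i-\tau_i+\nabla_{q_i}\Psi_i)\big)\geqq0,$$
$$u^Tb\le0,\quad v\geqq0,\quad w_i\in C_i,\quad\tau_i\in E_i,\quad i=1,\dots,k.$$

The functions are twice differentiable, and $C_i,D_i,E_i,F_i$ are compact convex sets. In (MFP), $f_i,g_i$ are evaluated at $(x,y)$ and $H_i,G_i$ at $(x,y,p_i)$. In (MFD), $f_i,g_i$ are evaluated at $(u,v)$ and $\Phi_i,\Psi_i$ at $(u,v,q_i)$. Feasibility includes positivity of the denominators in square brackets.

**Definition 4.1.** The pair is *admissible* if every primal feasible point and every dual feasible point satisfy
$$\gamma_i:=g_i(x,v)+v^Tr_i-x^T\tau_i>0\quad(i=1,\dots,k),\qquad\sum_i\lambda_i\gamma_i(S_i-W_i)\ge0.\tag{7}$$
A function $\varphi$ on a box $Q\subset\mathbb R^{k-1}$ is a *frontier* of an admissible pair if each program has a compact set of feasible points whose values include all $(t,\varphi(t))$, $t\in Q$.

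The proof of [8, Theorem 3.1] derives (7) from the hypotheses of that theorem. By (7), no primal value is below a dual value. Hence the graph of a frontier is exactly the set of efficient values over $Q$ of either program.

Call the pair *bilinear* if $f_i,g_i$ are bilinear forms, $H_i=G_i=\Phi_i=\Psi_i=0$, and $E_i,F_i$ are $\{0\}$.

**Theorem 4.1** (*Weak duality*). Feasible points of a bilinear pair satisfy
$$\begin{aligned}
\sum_i\lambda_i(S_i-W_i)g_i(x,v)={}&x^Tb-v^Ta+y^Ta-u^Tb\\
&+\sum_i\lambda_i\big(s(x|C_i)-x^Tw_i\big)+\sum_i\lambda_i\big(s(v|D_i)-v^Tz_i\big),
\end{aligned}\tag{8}$$
and every term on the right, taken with its sign, is nonnegative.

**Proof.** The equality constraints give $y^Ta=-\sum\lambda_is(x|C_i)$ and $u^Tb=\sum\lambda_is(v|D_i)$. Expanding $x^Tb-v^Ta$ gives (8). The signs follow from feasibility. □

**Theorem 4.2** (*Characterization of frontiers*). Let $k\ge2$, and let $\varphi$ be a real function on a box $Q\subset\mathbb R^{k-1}$. The following are equivalent.

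(a) $\varphi$ is a frontier of an admissible pair whose functions and sets are semialgebraic.

(b) $\varphi$ is semialgebraic and has bounded trade-offs.

(c) $\varphi$ is a frontier of an admissible bilinear pair with conic sets $C_i,D_i$.

The pair in (c) can be chosen so that every point of the graph is a properly efficient value of both programs.

**Proof.** Clearly (c) implies (a).

*(a) implies (b).* The set of common values is semialgebraic by Tarski's theorem. Its part over $Q$ is the graph of $\varphi$, so $\varphi$ is semialgebraic. On the two compact sets of feasible points, the numbers $\lambda_i\gamma_i$ lie in some interval $[c,C]$ with $c>0$. Apply (7), in both orders, to the graph points over $t$ and $t+he_j$. This gives
$$(c/C)h\le\varphi(t)-\varphi(t+he_j)\le(C/c)h.$$

*(b) implies (c).* Call a function on $Q$ a *positive game value* if it has the form
$$\min_{\xi\in X}\max_{\zeta\in Y}\Big\{\beta_0(\xi,\zeta)-\sum_{i<k}t_i\beta_i(\xi,\zeta)\Big\},\tag{9}$$
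where $X,Y$ are compact conic sets, all $\beta_i$ are biaffine, and $\beta_1,\dots,\beta_{k-1}>0$ on $X\times Y$.

This class is closed under minimum. Given two games with payoffs $L_1,L_2$, let the minimizer choose $(\mu,\mu\xi_1,(1-\mu)\xi_2)$ with $0\le\mu\le1$, and let the maximizer choose $(\zeta_1,\zeta_2)$. The new strategy sets are compact and conic. The payoff $\mu L_1+(1-\mu)L_2$ is biaffine in these coordinates and preserves positivity. Interchanging the players, by the minimax theorem, proves closure under maximum.

Apply Theorem 3.2 with $K=[-c_2,-c_1]^{k-1}$ and $\eta<c_1/3$, where $c_1,c_2$ come from Definition 2.2. Each function in (6) is $n^Tt+\sigma_1-\sigma_2$, with $\sigma_j\in\mathcal C_{k-1}$ being $\eta$-Lipschitz. For large $R$,
$$\sigma_j(t)=\max\{p^Tt-c:\sigma_j^*(p)\le c\le R\}\qquad(t\in Q).$$
The set of pairs $(p,c)$ here is compact and conic, and $|p|\le\eta$ on it. Thus every function in (6) is a positive game value, and so is $\varphi$.

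Take a representation (9) of $\varphi$, and put $\beta_k=1$. By compactness, $\beta_1,\dots,\beta_k$ remain positive on a product of polytopes containing $X$ and $Y$. Parametrize each polytope by convex combinations of its vertices, and replace $X,Y$ by their preimages in the resulting simplices. We obtain a matrix $A$ and entrywise positive matrices $B_1,\dots,B_k$ such that
$$\min_{\xi\in X}\max_{\zeta\in Y}\xi^TM(S)\zeta=0,\qquad M(S)=A-\sum_{i=1}^kS_iB_i,\tag{10}$$
for every $S$ on the graph of $\varphi$.

Use variables $x=(\xi,x_0)$ and $y=(\zeta,y_0)$, with scalar last coordinates. Put
$$\lambda_i=1/k,\qquad f_i=\xi^TA\zeta,\qquad g_i=k\,\xi^TB_i\zeta.$$
For a large constant $L$, define the compact conic sets
$$\begin{aligned}
C_i&=\{w:|w|\le L,\ w^T\xi\le0\text{ for all }\xi\in X\}\times[-L,L],\\
D_i&=\{z:|z|\le L,\ z^T\zeta\le0\text{ for all }\zeta\in Y\}\times[-L,L].
\end{aligned}$$
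At feasible points the first blocks of $x$ and $v$ are nonnegative. They are nonzero because the denominators are positive. Hence $g_i(x,v)>0$, and the pair is admissible by Theorem 4.1.

Fix $S$ on the graph and a saddle point $(\xi,\zeta)$ of (10). Put
$$z=M(S)^T\xi,\qquad w=-M(S)\zeta,\qquad\kappa_i=\xi^T(A-kS_iB_i)\zeta.$$
Then $\sum\kappa_i=0$ and $\zeta^Tz=\xi^Tw=0$. By the saddle point inequalities, one choice of $L$ ensures, for all such $S,\xi,\zeta$, that
$$z_i:=(z,\kappa_i)\in D_i,\qquad w_i:=(w,-\kappa_i)\in C_i.$$
Take $x=(\xi,0)$, $y=(\zeta,1)$ in (MFP), and $u=(\xi,1)$, $v=(\zeta,0)$ in (MFD). The support functions vanish, the equality constraints hold with $W=S$, and $a=b=0$. Both points are therefore feasible with value $S$. As $S$ and the saddle point vary, they form compact sets. This proves (c).

Finally, the ratios $g_i(x,v)/g_j(x,v)$ at feasible points are at most $\Lambda$, the ratio of the largest to the smallest entry of all the $B_i$. Inequality (7) then gives proper efficiency in both programs with constant $(k-1)\Lambda$. □

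**Theorem 4.3** (*Strong duality without convexity*). Let (P) be the problem of minimizing a bounded semialgebraic map $J:Z\to\mathbb R^k$ on a nonempty semialgebraic set, where $k\ge2$. Fix $M>0$. There is an admissible bilinear pair with conic sets such that:

(i) no value of (P) is below a value of (MFD);

(ii) if $\omega$ is properly efficient for (P) with constant $M$, then $J(\omega)$ is a properly efficient value of both (MFP) and (MFD).

**Proof.** Put $\varepsilon=1/(kM)$ and
$$\psi(e)=\max_je_j+\varepsilon\sum_je_j,\qquad T(S)=\inf_{\omega\in Z}\psi(J(\omega)-S).$$
The function $T$ is semialgebraic. Increasing one coordinate by $h>0$ lowers $T$ by an amount between $\varepsilon h$ and $(1+\varepsilon)h$. Its zero set is therefore the graph of a semialgebraic function $\varphi$ with bounded trade-offs on every box. Apply Theorem 4.2 on a box containing the projection of $J(Z)$.

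Since $T(J(\omega))\le0$, each value of (P) lies on or above a graph point. That point is a value of (MFP), so (i) follows from (7).

Let $\omega$ be as in (ii), and put $e=J(\omega')-J(\omega)$ for any $\omega'\in Z$. Then $\max_je_j\ge0$ and $e_i\ge-M\max_je_j$ for all $i$, so $\psi(e)\ge0$. Thus $T(J(\omega))=0$, which proves (ii). □

The last result shows that curved sets are needed in Theorem 4.2(c). Its proof adapts the argument behind Butler's theorem on branching eigenvalues [25, Chapter II].

**Proposition 4.1.** The function $\varphi(t)=3-t-t^{3/2}$ on $[0,1]$ satisfies Theorem 4.2(b), but is not a frontier of an admissible bilinear pair in which all $C_i,D_i$ are polytopes.

**Proof.** The first assertion is clear. Suppose such a pair exists. Bounds on the variables and positive lower bounds on the denominators define compact semialgebraic feasible sets attaining the graph. Choose primal and dual points in them semialgebraically in $t$. After substituting $t=\sigma^N$, with $N$ even, their coordinates are convergent power series in $\sigma$.

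For small $\sigma>0$, the supports of $x,a,v,b$ are constant. So are the smallest faces of $C_i,D_i$ containing $w_i,z_i$. Every term on the right of (8) vanishes when the two points have the same parameter. By constancy of supports and faces, it also vanishes for distinct small parameters $\sigma,\sigma'>0$. Therefore
$$\sum_{i=1}^2\lambda_i\big(S_i(\sigma)-S_i(\sigma')\big)g_i\big(x(\sigma),v(\sigma')\big)=0.$$
This identity extends to small complex arguments. Also, $g_2(x(0),v(0))>0$ by admissibility. Substituting $\sigma'=e^{2\pi\mathrm i/N}\sigma$ leaves $S_1=t$ unchanged, so it leaves $S_2$ unchanged. But it reverses the sign of $t^{3/2}$, a contradiction. □

**Remark 4.1.** (1) Theorem 4.2(a) includes every semialgebraic pair satisfying the hypotheses of [8, Theorem 3.1] at all feasible points. The pairs in (c) are first-order programs of the kind studied in [6]. Every intermediate class of admissible semialgebraic pairs has the same frontiers.

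(2) The results concern exact representability. We give no bound on the number of variables of the representing pair, and Theorem 4.3 does not provide an efficient algorithm for (P).
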